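# The Solver Sets the Temperature: What Plug-and-Play Diffusion Samples with a Probability Flow Prior Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Plug-and-Play Diffusion Models (PnP-DM) algorithm samples Bayesian posteriors by alternating a likelihood step with a denoising step. The denoising step can be run with either the reverse SDE or the probability flow ODE, but the existing theory covers only the SDE. We determine what the ODE version samples. As the coupling parameter $\rho$ vanishes, its limit is the prior times the *square* of the likelihood. More generally, the stochasticity of the solver fixes the exponent of the likelihood. We prove non-asymptotic Fisher information and KL bounds that use no Lipschitz constant of the score and whose bias terms carry only a logarithm of the image dimension. Halving the likelihood potential therefore gives a provable posterior sampler with a deterministic denoiser. This correction is not uniform over priors. For separated Gaussian modes of width $\tau$ and linear measurements, the exponent that governs the mode weights is exactly $1+\tau/\sqrt{\tau^2+\rho^2}$ in the small-noise limit. For nonlinear measurements, the weights are determined along the minimum spanning tree of the modes.

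## 1 Introduction

In Bayesian imaging, an image $x\in\mathbb R^n$ with prior $p$ is observed through $y=\mathcal A(x)+\text{noise}$. The object of interest is the posterior
$$p(x|y)\propto p(x)L(x),\qquad L:=e^{-f},\tag{1}$$
where $f$ is the likelihood potential. The PnP-DM algorithm of Wu et al. [1] samples (1) with a diffusion model as the prior. Each iteration adds noise of size $\rho$, tilted by the likelihood, and then removes it by reverse diffusion.

The reverse SDE and the probability flow ODE have the same marginals [2, 3], so in unconditional generation one can replace the other. The prior step of PnP-DM offers both. It selects between them with a drift multiplier $\lambda$, equal to $2$ for the SDE and $1$ for the ODE, and the coded diffraction results of [1] were obtained with $\lambda=1$ [1, Appendix C.2]. The ODE is attractive because a consistency model [4] can replace it with one network evaluation. However, a deterministic map does not sample the denoising posterior, so the resulting chain is not a Gibbs sampler. What distribution does it sample?

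**Our contributions.** We show that the solver with parameter $\lambda\ge1$ targets $pL^{2/\lambda}$ (Theorem 3.2). In particular, the ODE version counts every measurement twice, and this error remains as $\rho\to0$. Our bounds depend on the score only through its size in the measured directions. They yield what is, to our knowledge, the first convergence guarantee for a sampler that alternates a likelihood step with the unconditional probability flow map (Corollary 3.3). We then compute the stationary law for Gaussian priors at every $\rho$ (Proposition 4.1), and its limit for mixtures of modes whose width is at most of order $\rho$ (Theorem 4.2). For such mixtures the exponent takes every value in $[1,2)$, so no rescaling of $f$ corrects the ODE version for all priors at once.

## 2 Preliminaries

Let $\gamma_t$ be the density of $\mathcal N(0,tI)$. We write
$$\eta:=\rho^2,\qquad p_t:=p*\gamma_t,\qquad s_t:=\nabla\log p_t,\qquad L_t:=L*\gamma_t .$$
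We use the divergences $\mathsf{KL}(\nu\|\mu)=\int\nu\log\frac\nu\mu$ and $\mathsf{FI}(\nu\|\mu)=\int\nu\,|\nabla\log\frac\nu\mu|^2$, and the Hellinger distance $\mathsf H(\nu,\mu)=\|\sqrt\nu-\sqrt\mu\|_{L^2}$.

The *Split Gibbs Sampler (SGS)* [5] alternates between the two conditionals of
$$\pi(x,z)\propto p(x)\,\gamma_\eta(z-x)\,L(z).\tag{2}$$
Its $x$-marginal is $\pi^X\propto pL_\eta$, which tends to the posterior as $\rho\to0$. PnP-DM with an exact SDE solver is this sampler.

**Existing works related to the prior step.** The guarantees for PnP-DM [1], DPnP [6], Blade [7] and FlowSGS [8] all take (2) as the target. So does the correction of the splitting bias in [9]. DPnP includes an ODE sampler, but it starts from fresh noise and follows the flow of the denoising posterior, so our results do not concern it. The closest algorithm to the one studied here is LATINO [10], which combines noising, a consistency model and a proximal likelihood step. Its authors note that the step size must agree with the noise level, and they leave convergence guarantees for such priors open.

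Two earlier observations anticipate the exponent $2$. Hyvärinen [11] showed that adding noise and taking half a denoising step approximates Langevin dynamics. Zanella [12] showed that tilting a symmetric local proposal by a density targets the square of that density, and corrected this with a square root. His argument uses reversibility, which our chain lacks in general.

Our Fisher information analysis follows the interpolation method of [13–17, 1]. For Langevin algorithms [14, 15], that method gives a bias proportional to $n$ times the squared Lipschitz constant of the score. Neither factor appears in our bounds. Other algorithms achieve a better dependence on the accuracy for smooth targets [18]. We count evaluations of the flow map and make no claim about score-query complexity.

## 3 Method

We fix $\rho$, assume exact scores and exact integration, and let $\nu_k$ be the law of the iterate $x^{(k)}$.

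### 3.1 Likelihood step: raising the noise level

The likelihood step draws $z^{(k)}$ from the density $L(z)\gamma_\eta(z-x^{(k)})/L_\eta(x^{(k)})$. As in [17, 1], this is the endpoint of the diffusion
$$dX_t=b_t(X_t)\,dt+dW_t,\qquad b_t:=\nabla\log L_{\eta-t},\qquad X_0=x^{(k)},\quad 0\le t\le\eta.\tag{3}$$
We denote the law of $X_t$ by $a_{k,t}$.

### 3.2 Prior step: a family of solvers

The prior step starts from $z^{(k)}$ at $t=\eta$ and obtains $x^{(k+1)}$ by solving
$$dX_t=-\tfrac\lambda2\,s_t(X_t)\,dt+\sqrt{\lambda-1}\,d\bar W_t\tag{4}$$
backward to $t=0$. Every $\lambda\ge1$ carries $p_\eta$ to $p$ through the marginals $p_t$. The cases $\lambda=2$ and $\lambda=1$ are the two solvers of [1], whose other scaling and noise schedules reduce to (4) by a change of variables.

We write $\Phi_{r\to t}$ for the flow of $\dot x=-\frac12s_t(x)$ from level $r$ to level $t$. The ODE prior step is then $x^{(k+1)}=Tz^{(k)}$, where $T:=\Phi_{\eta\to0}$.

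### 3.3 Putting the two steps together

A formal expansion of one iteration gives
$$x^{(k+1)}\approx x^{(k)}+\eta\left(\tfrac\lambda2\nabla\log p-\nabla f\right)(x^{(k)})+\sqrt{\lambda\eta}\,\xi,\qquad \xi\sim\mathcal N(0,I).$$
This is a Langevin step for
$$\mu\propto pL^{\beta},\qquad \beta:=2/\lambda .$$
The expansion is only a heuristic. Its remainder involves derivatives of the score in all $n$ directions, and Section 4.2 gives priors for which it predicts the wrong exponent. Our proof does not use it.

### 3.4 Theoretical guarantees

**Assumption 3.1.** (a) The potential $f\ge0$ is $C^2$ and satisfies $f(x)=f(Px)$ for an orthogonal projector $P$ of rank $m\ge1$. Moreover $|\nabla f|\le G$ and $\|\nabla^2f\|_{\rm op}\le M$, with $G>0$.

(b) The prior is the convolution of a compactly supported law with $\mathcal N(0,\Sigma)$, for some $\Sigma\succ0$. The number $\kappa>0$ satisfies
$$\mathbb E_p\exp\left(|P\nabla\log p|^2/\kappa\right)\le e^m.\tag{5}$$

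If $f$ is a function of $Ax$, then $P$ projects onto the row space of $A$, and $m$ is at most the number of measurements. The convolution structure only justifies the calculus, and neither $\Sigma$ nor the support appears in the theorem below. By Jensen's inequality, $\kappa=4\|P\Sigma^{-1}P\|_{\rm op}$ always satisfies (5), but the best $\kappa$ can be far smaller.

Let $\mu_t\propto p_tL^\beta$, so that $\mu_0=\mu$, and set
$$\Gamma:=\kappa G^2+mM^2+G^4,\qquad F_*:=-\log\mathbb E_pL^\beta,\qquad 
\ell:=\begin{cases}\log\left(e+\dfrac{n}{\eta^2\Gamma}\right),&\lambda=1,\\[2mm] \lambda^2/(\lambda-1),&\lambda>1.\end{cases}$$

**Theorem 3.2.** *Let Assumption 3.1 hold, let $\lambda\ge1$ and $\eta G^2\le1$, and let $\nu_0$ be a nondegenerate Gaussian. There is a universal constant $C$ with the following properties.*

*(i) If $K\ell\eta^2\Gamma\le1$, then*
$$\frac1{K\eta}\sum_{k=0}^{K-1}\int_0^\eta\mathsf{FI}(a_{k,t}\|\mu_t)\,dt\le\underbrace{\frac{4\,\mathsf{KL}(\nu_0\|\mu)}{K\eta}}_{\text{initialization}}+\underbrace{C\ell\eta\,\Gamma\,\big(m+F_*+\mathsf{KL}(\nu_0\|\mu)\big)}_{\text{bias at finite }\rho}.$$

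*(ii) Suppose that $0<\alpha\le\sqrt\Gamma$ and that every $\mu_t$ with $t\le\eta$ satisfies the log-Sobolev inequality $2\alpha\,\mathsf{KL}(\cdot\|\mu_t)\le\mathsf{FI}(\cdot\|\mu_t)$. If $C\ell\eta\Gamma\le\alpha$, then for all $K$,*
$$\mathsf{KL}(\nu_K\|\mu)\le e^{-\alpha\eta K/8}\,\mathsf{KL}(\nu_0\|\mu)+\frac{C\ell\eta\,\Gamma\,(m+F_*)}{\alpha}.$$

The proof is in Appendix A. It rests on an exact identity for the change of $\mathsf{KL}(\nu_k\|\mu)$ over one iteration. The main error term compares the law at noise level $t$ on the way up with the law at the same level on the way down. For $\lambda>1$, the noise of the solver controls this difference. For $\lambda=1$, we control it by chaining over noise levels.

**Corollary 3.3.** *Under Assumption 3.1, for every $\lambda\ge1$ and every nondegenerate Gaussian $\nu_0$,*
$$\lim_{\rho\to0}\ \limsup_{K\to\infty}\ \mathsf{KL}(\nu_K\|\mu)=0,\qquad \mu\propto pL^{2/\lambda}.$$
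*If the algorithm is run with $\lambda f/2$ in place of $f$, the same holds with the posterior (1) in place of $\mu$.*

*Proof.* A density proportional to $e^{-V-U}$, with $V$ strongly convex and $U$ Lipschitz, satisfies a log-Sobolev inequality whose constant depends only on the convexity and Lipschitz constants [19, 20]. Each $\mu_t$ has this form with $V(x)=\frac12x^\top(\Sigma+tI)^{-1}x$, uniformly over $t\in[0,1]$. So part (ii) applies for small $\rho$, and $\ell\eta\to0$. ∎

The calibrated ODE sampler thus uses the potential $f/2$. With the constants computed for $f/2$ and with $\alpha$ as in part (ii), it reaches KL error $\varepsilon\le1$ after
$$\tilde O\!\left(\frac{\Gamma\,(m+F_*)}{\alpha^2\varepsilon}\right)$$
evaluations of $T$. The dimension $n$ and the initial divergence enter this count only through logarithms.

## 4 Exactly solvable priors

In this section $\lambda=1$, and Assumption 3.1 is not needed.

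### 4.1 Validation with a Gaussian prior

For a Gaussian prior the chain is reversible, and the calculation of [12] applies at every $\rho$.

**Proposition 4.1.** *Let $p=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $L$ be positive and bounded. The stationary law of $x^{(k)}$ is*
$$\nu(x)\propto\pi^X(x)\,L\big((I+\rho^2\Sigma^{-1})^{1/2}x\big).$$

*Proof.* Here $T=(I+\eta\Sigma^{-1})^{-1/2}$. If $z\sim p_\eta$ and $z'=Tz+\rho\xi$, then $z'\sim p_\eta$, and the cross-covariance $T(\Sigma+\eta I)$ is symmetric. Hence $p_\eta(z)\gamma_\eta(z'-Tz)$ is symmetric in $(z,z')$.

The $z$-chain has the positive transition density $\gamma_\eta(z'-Tz)L(z')/L_\eta(Tz)$. It is therefore reversible for $p_\eta(z)L(z)L_\eta(Tz)$, and its stationary law is unique. Push this law forward by $T$. ∎

For example, let $x\sim\mathcal N(0,\tau^2)$ be observed directly with noise variance $\sigma^2$. Bayes' rule adds $\sigma^{-2}$ to the prior precision. The two solvers add
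$$\text{SDE: }\ \frac1{\sigma^2+\rho^2},\qquad\qquad\text{ODE: }\ \frac1{\sigma^2+\rho^2}+\frac{1+\rho^2/\tau^2}{\sigma^2}.$$
Take $\tau\gg\rho$, with the values $\sigma=0.05$ and $\rho=0.1$ listed for coded diffraction in [1]. The two quantities are then about $0.2$ and $1.2$ times the correct value. As $\rho\to0$, they tend to $1$ and $2$ times that value. So the ODE can be the more accurate solver at a practical $\rho$, although only the SDE is consistent.

### 4.2 Multi-modal priors

Consider the prior
$$p=\sum_{i=1}^Nw_i\,\mathcal N(x_i,\tau^2I),\qquad c:=\frac{\tau}{\sqrt{\tau^2+\rho^2}},$$
with $N\ge2$, fixed weights $w_i>0$, and fixed centers whose pairwise distances are positive and distinct. As $\tau,\rho\to0$, both the posterior and the SDE version give mode $i$ a weight proportional to $w_iL(x_i)$.

**Theorem 4.2.** *Let $f$ be locally Lipschitz with $0\le f(x)\le C_f(1+|x|^2)$. Let $\tau,\rho>0$ tend to $0$ with $c\to c_*\in[0,1)$. The ODE chain eventually has a unique stationary law, which converges weakly to*
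$$\sum_iw_i\,L(x_i)^2\,\varphi_i\,\delta_{x_i}.$$
*The numbers $\varphi_i$ are determined by normalization and by the equations*
$$\varphi_i\,L\!\left(x_i+\tfrac{c_*}2(x_j-x_i)\right)=\varphi_j\,L\!\left(x_j+\tfrac{c_*}2(x_i-x_j)\right)\tag{6}$$
*for the edges $\{i,j\}$ of the Euclidean minimum spanning tree of the centers.*

*If $f$ is quadratic, as in every linear inverse problem with Gaussian noise, then mode $i$ has limiting weight proportional to*
$$w_i\,L(x_i)^{1+c_*}.$$

The proof is in Appendix B. It also covers the phase retrieval likelihoods of [1].

When $\tau\ll\rho$, the uncorrected ODE sampler weights the modes correctly. For quadratic $f$, the exponent increases to the value $2$ of Theorem 3.2 as $\tau/\rho$ grows. Running the algorithm with $\theta f$ gives the exponent $\theta(1+c_*)$, so no $\theta$ is correct for two different values of $c_*$. For nonlinear forward models and $c_*>0$, equation (6) makes the weights depend on the likelihood at blends of two modes, where the prior has vanishing mass.

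## 5 Conclusion

Solvers that are equivalent for generation have different targets inside PnP-DM. For a fixed smooth prior and vanishing $\rho$, the solver (4) raises the likelihood to the power $2/\lambda$, and rescaling the potential corrects this. When the prior has separated modes of width $O(\rho)$, the exponent of the ODE solver depends on that width.

**Limitations.** We assume an exact score, exact integration and a constant $\rho$, and we report no numerical experiments. Theorem 3.2 requires a bounded likelihood gradient, so a Gaussian potential must be modified at large residuals. The results of Section 4 do not have this restriction. Theorem 4.2 describes the stationary law in fixed dimension, and does not describe a short annealed run.

## Appendix A. Theory for general priors

### A.1 Interpolation of one iteration

Fix $k$. Write $a_t:=a_{k,t}$, and let $d_t$ be the law at level $t$ during the prior step. Then
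$$a_t=L_{\eta-t}\cdot\big((\nu_k/L_\eta)*\gamma_t\big),\qquad a_0=\nu_k,\qquad d_\eta=a_\eta,\qquad d_0=\nu_{k+1}.$$
In this appendix, $\lesssim$ hides universal constants.

**Regularity.** Call a $C^2$ density $\nu$ *regular* if, for some $A$,
$$e^{-A(1+|x|^2)}\le\nu(x)\le Ae^{-|x|^2/A},\qquad |\nabla\nu|+|\nabla^2\nu|\le A(1+|x|)^A\,\nu .$$
The densities $a_t$ and $d_t$ and their images under the flow are regular, uniformly in $t$. Indeed, they arise from $\nu_0$ by two operations that preserve regularity.

The first is multiplication by $L_t^{\pm1}$, whose logarithm has bounded first and second derivatives. The second is evolution under an equation with constant noise and with drift a multiple of $s_t$, either of which may be zero. By Assumption 3.1(b), the spatial derivatives of $s_t$ of each positive order are bounded. For a fixed Brownian path, the solution map therefore has an inverse $\Psi$ whose first three derivatives and inverse Jacobian are bounded deterministically, with $|\Psi(0)|=O(1+\sup|W|)$. The new density is $\mathbb E[\nu(\Psi(x))\det\nabla\Psi(x)]$. The Gaussian tail of $\sup|W|$ gives its two Gaussian bounds. The derivative bound follows by differentiating under the expectation and splitting according to whether $\sup|W|$ exceeds a large multiple of $1+|x|$.

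This justifies the differentiations and integrations by parts below.

**Notation.** Define the free energy
$$\mathcal F_t(\nu):=\mathsf{KL}(\nu\|p_t)+\beta\,\mathbb E_\nu f=\mathsf{KL}(\nu\|\mu_t)-\log\mathbb E_{p_t}L^\beta,$$
and set $F_k:=\mathcal F_0(\nu_k)=\mathsf{KL}(\nu_k\|\mu)+F_*$. We also use
$$g^a_t:=\nabla\log\frac{a_t}{\mu_t},\qquad g^d_t:=\nabla\log\frac{d_t}{\mu_t},\qquad I_t:=\mathbb E_{a_t}|g_t^a|^2,\qquad e_t:=b_t+\nabla f,$$
$$\theta:=1-\frac1\lambda,\qquad \psi_t:=(1-\beta)\,s_t\cdot\nabla f+\theta\,(\Delta f-\beta|\nabla f|^2).$$

**Lemma A.1 (Free energy identity).**
$$F_{k+1}-F_k=\int_0^\eta\Big(-\tfrac12I_t-\tfrac{\lambda-1}2\,\mathsf{FI}(d_t\|\mu_t)+\mathbb E_{a_t}[g^a_t\cdot e_t]+\mathbb E_{a_t}\psi_t-\mathbb E_{d_t}\psi_t\Big)dt.$$

*Proof.* Say that a curve of densities $\nu_t$ has velocity $v$ if $\partial_t\nu=-\operatorname{div}(\nu v)$. For two such curves, integration by parts gives
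$$\partial_t\mathsf{KL}(\nu\|\nu')=\mathbb E_\nu\big[\nabla\log(\nu/\nu')\cdot(v-v')\big].\tag{7}$$
The curve $p_t$ has velocity $-s_t/2$. Since $\partial_t\mathbb E_\nu f=\mathbb E_\nu[\nabla f\cdot v]$, we obtain
$$\partial_t\mathcal F_t(\nu)=\mathbb E_\nu\big[\nabla\log(\nu/\mu_t)\cdot(v+\tfrac12s_t)\big]-\tfrac\beta2\,\mathbb E_\nu[s_t\cdot\nabla f].$$

By the Fokker–Planck equations of (3) and (4), the velocities in increasing $t$ are $v^a=b_t-\frac12\nabla\log a_t$ and $v^d=-\frac\lambda2s_t+\frac{\lambda-1}2\nabla\log d_t$. Because $\beta=2/\lambda$,
$$v^a+\tfrac12s_t=-\tfrac12g_t^a-\theta\nabla f+e_t,\qquad v^d+\tfrac12s_t=\tfrac{\lambda-1}2g_t^d-\theta\nabla f.\tag{8}$$
Another integration by parts gives $\mathbb E_\nu[\nabla\log(\nu/\mu_t)\cdot\nabla f]=-\mathbb E_\nu[\Delta f+s_t\cdot\nabla f-\beta|\nabla f|^2]$. Using $\theta-\beta/2=1-\beta$, we find
$$\partial_t\mathcal F_t(a_t)=-\tfrac12I_t+\mathbb E_{a_t}[g_t^a\cdot e_t]+\mathbb E_{a_t}\psi_t,\qquad \partial_t\mathcal F_t(d_t)=\tfrac{\lambda-1}2\mathsf{FI}(d_t\|\mu_t)+\mathbb E_{d_t}\psi_t.\tag{9}$$
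Integrate both equations over $[0,\eta]$ and subtract. ∎

**Lemma A.2 (Moment bounds).** *Let $S^2:=\Gamma(m+F_k)$. For $t\in[0,\eta]$:*

1. *$|e_t|^2\le4\eta\Gamma$.*
2. *Both $\mathsf{KL}(a_t\|p_t)$ and $\mathsf{KL}(d_t\|p_t)$ are at most $F_k+\frac12$.*
3. *If $\mathsf{KL}(\nu\|p_t)\le F_k+\frac12$, then $\|s_t\cdot\nabla f\|_{L^2(\nu)}+\|\psi_t\|_{L^2(\nu)}\lesssim S$.*
4. *$\eta I_\eta\lesssim nS^2/\Gamma$.*

*Proof.* (1) For the process (3), $b_t(x)=-\mathbb E[\nabla f(X_\eta)\mid X_t=x]$, so $|b_t|\le G$. Therefore
$$|e_t(x)|\le M\,\mathbb E\big[|P(X_\eta-x)|\,\big|\,X_t=x\big]\le M(G\eta+\sqrt{m\eta})\le2M\sqrt{m\eta}.$$

(2) Put $w=\nabla\log(a_t/p_t)$. By (7), $\partial_t\mathsf{KL}(a_t\|p_t)=\mathbb E_{a_t}[w\cdot(b_t-w/2)]\le G^2/2$. Also $\mathsf{KL}(\nu_k\|p)\le F_k$, since $f\ge0$. This proves the bound for $a_t$. Data processing gives $\mathsf{KL}(d_t\|p_t)\le\mathsf{KL}(a_\eta\|p_\eta)$.

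(3) For $X\sim p$ we have $s_t(z)=\mathbb E[s_0(X)\mid X+\sqrt t\,\xi=z]$. By Jensen's inequality, (5) therefore also holds for $p_t$. The entropy inequality $\mathbb E_\nu h\le\mathsf{KL}(\nu\|p_t)+\log\mathbb E_{p_t}e^h$ gives $\mathbb E_\nu|Ps_t|^2\le\kappa(m+F_k+\frac12)$. Finally, $|s_t\cdot\nabla f|\le G|Ps_t|$ and $|\Delta f|\le mM$.

(4) We have $\nabla\log a_\eta(z)=-\nabla f(z)+\eta^{-1}\mathbb E[X_0-X_\eta\mid X_\eta=z]$, so $\mathbb E_{a_\eta}|\nabla\log a_\eta|^2\lesssim n/\eta$. Tweedie's formula and Jensen's inequality give $\mathbb E_{p_\eta}e^{\eta|s_\eta|^2/4}\le2^{n/2}$. By the entropy inequality, $\mathbb E_{a_\eta}|s_\eta|^2\lesssim(n+F_k)/\eta$. Hence $\eta I_\eta\lesssim n+F_k\le n(m+F_k)$. ∎

### A.2 Proof of Theorem 3.2

It remains to compare $a_t$ with $d_t$. Put
$$Q_t:=I_t+\eta S^2,\qquad \mathcal I:=\int_0^\eta I_t\,dt,\qquad\mathcal Q:=\int_0^\eta Q_t\,dt=\mathcal I+\eta^2S^2.$$
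For $r\le t$, define
$$\delta(r,t):=\mathsf H\big(a_r,(\Phi_{t\to r})_\#a_t\big)=\mathsf H\big((\Phi_{r\to0})_\#a_r,(\Phi_{t\to0})_\#a_t\big).$$
The second expression shows that $\delta$ satisfies the triangle inequality. The key lemma is the following.

**Lemma A.3.** *Let $\lambda=1$ and $0<r\le t\le\eta$. Then*
$$\delta(r,t)^2\lesssim\int_r^tQ_u\,du+t\log(t/r)\,Q_t .$$

*Proof.* Every prior satisfies $\nabla s_u\succeq-I/u$. Grönwall's inequality, used as in [21], then shows that $\Phi_{u\to t}$ is $\sqrt{t/u}$-Lipschitz for $u\le t$. For $u\in[r,t]$, define
$$\bar a_u:=(\Phi_{t\to u})_\#a_t,\qquad h_u:=2(f\circ\Phi_{u\to t}-f),\qquad \tilde a_u:=\bar a_u\,e^{\tanh h_u}.$$
The bounded factor $e^{\tanh h_u}$ accounts for the change of the likelihood along the flow.

*Step 1: properties of $\tilde a_u$.* The flow carries $p_t$ to $p_u$, so $\bar a_u/p_u=(a_t/p_t)\circ\Phi_{u\to t}$. In particular $\mathsf{KL}(\bar a_u\|p_u)=\mathsf{KL}(a_t\|p_t)$, and Lemma A.2(3) applies to $\bar a_u$.

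Along a flow line, $\frac{d}{du}h_u=s_u\cdot\nabla f$, and $h_t=0$. Minkowski's inequality gives
$$\|h_u\|_{L^2(\bar a_u)}\lesssim(t-u)S,\qquad\text{and hence}\qquad\mathsf H(\bar a_r,\tilde a_r)\lesssim(t-r)S.\tag{10}$$
Moreover,
$$\partial_u\tilde a_u=\tfrac12\operatorname{div}(\tilde a_us_u)+\tilde a_u\chi_u,\qquad \chi_u:=(1-\tanh^2h_u)\,s_u\cdot\nabla f,\qquad\|\chi_u\|_{L^2(\tilde a_u)}\lesssim S.$$

Up to a constant in $x$,
$$\log(\tilde a_u/\mu_u)=\log(a_t/\mu_t)\circ\Phi_{u\to t}-(h_u-\tanh h_u).$$
The gradient of the last bracket has norm $\tanh^2(h_u)\,|\nabla h_u|\le4G\sqrt{t/u}\,|h_u|$. By (10) and $\eta G^2\le1$,
$$\int\tilde a_u\,|\nabla\log(\tilde a_u/\mu_u)|^2\lesssim\frac tu\,(I_t+G^2\eta^2S^2)\le\frac tu\,Q_t.\tag{11}$$

*Step 2: comparison with $a_u$.* Consider Le Cam's divergence
$$\Lambda_u:=\int\frac{(a_u-\tilde a_u)^2}{a_u+\tilde a_u}\ \ge\ \mathsf H(a_u,\tilde a_u)^2,\qquad\Lambda_t=0.$$
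Drop the index $u$ and let $q=a/(a+\tilde a)$. The partial derivatives of the integrand in $a$ and $\tilde a$ are $1-4(1-q)^2$ and $1-4q^2$. Integration by parts gives
$$\partial_u\Lambda=8\int\frac{a\tilde a}{a+\tilde a}\,\nabla q\cdot\big(v^a+\tfrac12s\big)+\int\tilde a\,\chi\,(1-4q^2).$$

Since $\nabla q=q(1-q)\nabla\log(a/\tilde a)$, the absolute value of the first term is at most
$$2\int\min(a,\tilde a)\,\big(|g^a|+|\nabla\log(\tilde a/\mu_u)|\big)\,\big|v^a+\tfrac12s\big|.$$
As $\theta=0$, equation (8) reads $v^a+\frac12s=-\frac12g^a+e$. By (11) and Lemma A.2(1), the first term is thus $\lesssim Q_u+(t/u)Q_t$.

For the second term, use $|1-4q^2|\le3|a-\tilde a|/(a+\tilde a)$ and Cauchy–Schwarz to bound it by a multiple of $S\sqrt{\Lambda_u}$. Integrating from $t$ downward,
$$\sup_u\Lambda_u\lesssim\int_r^tQ_u\,du+t\log(t/r)\,Q_t+(t-r)S\,\sup_u\sqrt{\Lambda_u}.$$
By Young's inequality, the last term can be replaced by $(t-r)^2S^2\le\int_r^tQ_u\,du$. Combining this with (10) proves the lemma. ∎

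Lemma A.3 with $t=\eta$ involves $Q_\eta$, which the integral $\mathcal Q$ does not control. We therefore approach $\eta$ through a sequence of well-chosen levels.

**Lemma A.4.** *For every $\lambda\ge1$, we have $\int_0^\eta\mathsf H(a_r,d_r)\,dr\lesssim\eta\sqrt{\ell\mathcal Q}$.*

*Proof.* First let $\lambda>1$, and put $w=g_t^a-g_t^d$. By (8), $v^a-v^d=\frac{\lambda-1}2w-\frac\lambda2g_t^a+e_t$. So (7) gives
$$-\partial_t\mathsf{KL}(a_t\|d_t)=\mathbb E_{a_t}\Big[w\cdot\big(\tfrac\lambda2g_t^a-e_t\big)-\tfrac{\lambda-1}2|w|^2\Big]\le\frac{\mathbb E_{a_t}|\frac\lambda2g_t^a-e_t|^2}{2(\lambda-1)}\lesssim\ell\,Q_t.$$
The claim follows from $a_\eta=d_\eta$ and $\mathsf H^2\le\mathsf{KL}$.

Now let $\lambda=1$, so that $\mathsf H(a_r,d_r)=\delta(r,\eta)$. Take $N=\lceil\log_2(2+n/(\eta^2\Gamma))\rceil\lesssim\ell$. By Lemma A.2(4), $2^{-N}\eta Q_\eta\lesssim\eta^2S^2\le\mathcal Q$. For $1\le j\le N$, let
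$$U_j=\big[\eta(1-2^{-j}),\,\eta(1-2^{-j-1})\big],\qquad\mathcal Q_j=\int_{U_j}Q_u\,du,$$
and choose $t_j\in U_j$ with $|U_j|\,Q_{t_j}\le\mathcal Q_j$. For $r\ge\eta/2$ we have $t\log(t/r)\le2(t-r)$. Lemma A.3 therefore gives three bounds:

- If $r<\eta/2$, then $\delta(r,t_1)^2\lesssim(1+\log(\eta/r))\,\mathcal Q$.
- If $r\in U_j$ with $j<N$, then $t_{j+1}-r\le3|U_{j+1}|$, so $\delta(r,t_{j+1})^2\lesssim\mathcal Q_j+\mathcal Q_{j+1}$.
- If $r\ge\eta(1-2^{-N})$, then $\delta(r,\eta)^2\lesssim\mathcal Q$.

Join $r$ to $\eta$ through the points $t_j$. Since $\sum_j\sqrt{\mathcal Q_j}\le\sqrt{N\mathcal Q}$, the triangle inequality gives $\delta(r,\eta)^2\lesssim(N+\log(\eta/r))\,\mathcal Q$. Take square roots and integrate over $r$. ∎

*Proof of Theorem 3.2.* By Cauchy–Schwarz and Lemma A.2,
$$|\mathbb E_{a_t}\psi_t-\mathbb E_{d_t}\psi_t|\le\mathsf H(a_t,d_t)\big(\|\psi_t\|_{L^2(a_t)}+\|\psi_t\|_{L^2(d_t)}\big)\lesssim S\,\mathsf H(a_t,d_t).$$
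By Lemma A.4 and Young's inequality, the integral of the left side over $[0,\eta]$ is at most $\frac18\mathcal I+O(\ell\eta^2S^2)$. Also $\mathbb E_{a_t}[g_t^a\cdot e_t]\le\frac18I_t+8\eta\Gamma$. Lemma A.1 now yields, for a universal $C_1$,
$$F_{k+1}\le F_k-\tfrac14\mathcal I+C_1\ell\eta^2\Gamma\,(m+F_k).\tag{12}$$

(i) If $K\ell\eta^2\Gamma\le1$, then (12) gives $m+F_k\le e^{C_1}(m+F_0)$ for $k\le K$. Sum (12) over $k$, use $F_0-F_K\le\mathsf{KL}(\nu_0\|\mu)$, and divide by $K\eta/4$.

(ii) Write $D_k=\mathsf{KL}(\nu_k\|\mu)$. For $C\ge2$, the hypotheses imply $2\alpha\eta\le2\eta\sqrt\Gamma\le1$. Then $|e_t|^2\lesssim S$, and (9) gives $\partial_t\mathcal F_t(a_t)\ge-I_t-O(S)$. By Jensen's inequality,
$$\log\mathbb E_{p_t}L^\beta\ge\log\mathbb E_pL^\beta-tmM,\qquad\text{and}\qquad mM\le S.$$
Therefore $\mathsf{KL}(a_t\|\mu_t)\ge D_k-\mathcal I-O(\eta S)$ for every $t\le\eta$. The log-Sobolev inequality gives $\mathcal I\ge2\alpha\eta\,(D_k-\mathcal I-O(\eta S))$. Since $2\alpha\eta\le1$ and $\alpha\le S$,
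$$\mathcal I\ge\alpha\eta D_k-O(\eta^2S^2).$$
Substituting into (12), we get, for a universal $C_2$,
$$D_{k+1}\le\big(1-\tfrac14\alpha\eta+C_2\ell\eta^2\Gamma\big)D_k+C_2\ell\eta^2\Gamma\,(m+F_*).$$
If $C\ge8C_2$, the coefficient of $D_k$ is at most $1-\alpha\eta/8$. Iterating proves (ii). ∎

## Appendix B. Theory for multi-modal priors

We first find the stationary density up to one constant per mode. We then fix these constants by balancing rare transitions, in the spirit of [22].

Notation is local to this appendix. Let $v=\tau^2+\rho^2$, so that $\eta=(1-c^2)v$ is comparable to $v$. Let $V_i$ be the closed Voronoi cell of $x_i$, let $D$ be the largest distance between centers, and put
$$T_iz:=x_i+c(z-x_i),\qquad\omega_i(z):=w_i\gamma_v(z-x_i)/p_\eta(z).$$
The positive constants $C$ and $b$ do not depend on $\tau$ or $\rho$. All statements are for small $v$ and for $c$ close to $c_*$.

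### B.1 The flow map and the chain without data

**Lemma B.1.** *(a) $|Tz-Tz'|\ge c|z-z'|$.*

*(b) $|Tz|\le c|z|+C$.*

*(c) On each fixed compact set $\Omega\subset\operatorname{int}V_i$, we have $|Tz-T_iz|\le\tau e^{-b/v}$.*

*Proof.* In the variable $\sigma=\sqrt{\tau^2+t}\in[\tau,\sqrt v]$, the flow is
$$dx/d\sigma=(x-\bar x_\sigma(x))/\sigma.$$
Here $\bar x_\sigma(x)$ is the mean of the centers under weights proportional to $w_i\gamma_{\sigma^2}(x-x_i)$. Its Jacobian is a covariance matrix divided by $\sigma^2$. So $|x-x'|/\sigma$ is nonincreasing along any two solutions, which proves (a).

The solution through $z$ at $\sigma=\sqrt v$ satisfies
$$x(\sigma)=x_i+\frac\sigma{\sqrt v}(z-x_i)+\sigma\int_\sigma^{\sqrt v}\frac{\bar x_u(x(u))-x_i}{u^2}\,du.$$
This proves (b). For (c), enlarge $\Omega$ to be convex and to contain $x_i$. On a neighborhood of $\Omega$ we have $|\bar x_u-x_i|\le Ce^{-2b/u^2}$. While the solution stays in that neighborhood, the last term is at most $\sigma e^{-b/v}$, so it never leaves. ∎

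Let $\mathbb P$ and $\mathbb E$ refer to the stationary chain with $f=0$:
$$X_k\sim p,\qquad Z_k\mid X_k\sim\mathcal N(X_k,\eta I),\qquad X_{k+1}=TZ_k,\qquad k\in\mathbb Z.$$
Attach a label $J_k$ to each $X_k$, drawn independently from the conditional law of the mixture component given $X_k$.

Gaussian conditioning describes this chain backward in time. Given $Z_k=z$, the label $J_k$ equals $i$ with probability $\omega_i(z)$. Then, with a fresh standard Gaussian $\xi_k$,
$$X_k=T_i(T_iz+\rho\xi_k),\qquad Z_{k-1}=T^{-1}X_k.\tag{13}$$
If $T_iz+\rho\xi_k$ lies in a fixed compact subset of $\operatorname{int}V_i$, parts (a) and (c) of Lemma B.1 give
$$|Z_{k-1}-(T_iz+\rho\xi_k)|\le\tau e^{-b/v}/c\le e^{-b/v}.\tag{14}$$
The transitions of the chain with data are those of $\mathbb P$, reweighted by $L(Z_k)/L_\eta(X_k)$. On bounded sets, $L_\eta=(1+O(\rho))L$.

### B.2 Proof of Theorem 4.2

**Lemma B.2.** *The chain $z^{(k)}$ has a unique stationary density $\zeta$. There are a fixed ball $B$ with all centers in its interior, numbers $\varphi_i\in[0,C]$, and a function $R$ vanishing outside $B$, such that $\int|\zeta-Rp_\eta|\le e^{-D^2/(2v)}$ and, uniformly on $B$,*
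$$R(z)=L(z)\sum_i\omega_i(z)\,L(T_iz)\,\varphi_i+o(1).\tag{15}$$

*Proof.* *Step 1: tails.* We have $L\le1$, and $L_\eta(x)\ge e^{-C(1+|x|^2)}$ by Jensen's inequality. Let $V(z)=e^{\vartheta|z|^2/v}$. If $z'$ is the iterate after $z$, then
$$|z'|^2\le(1+\epsilon)|Tz|^2+(1+1/\epsilon)|z'-Tz|^2.$$
Fix $\epsilon$ small, and then $\vartheta>0$ with $\vartheta(1+1/\epsilon)\le\frac14$. By Lemma B.1(b), there is $c_1<1$ such that the conditional mean of $V(z')$ is at most
$$e^{C/v}V(z)^{c_1}\le\tfrac12V(z)+e^{C'/v}.$$

A chain with this drift condition and a positive continuous transition density has a unique stationary law $\zeta$, and $\int V\zeta\le2e^{C'/v}$ [23]. We may therefore fix a ball $B$, with all centers in its interior, such that $\zeta(B^c)\le e^{-D^2/v}$. The stationarity equation also gives $\sup\zeta\le C\eta^{-n/2}\int e^{C|z|^2}\zeta\le e^{C/v}$.

*Step 2: killing outside $B$.* Start the chain from $\zeta$ and kill it when it lies outside $B$. Let $R_jp_\eta$ be its sub-probability density at time $j$. Then
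$$R_jp_\eta\le\zeta,\qquad\int(\zeta-R_jp_\eta)\le(j+1)e^{-D^2/v},\qquad\|R_0\|_\infty\le e^{C/v}.$$
Choose $K=\lceil C\log(1/v)\rceil$ so that $c^K\le v$. We have
$$R_{j+K}(z)=\mathbb E\Big[R_j(Z_{-K})\prod_{k=0}^{K-1}1_B(Z_{-k})\frac{L(Z_{-k})}{L_\eta(X_{-k})}\,\Big|\,Z_0=z\Big].\tag{16}$$
By Lemma B.1(b), the integrand is at most $C^K\|R_j\|_\infty=v^{-O(1)}\|R_j\|_\infty$. Call an event *negligible* if its conditional probability is smaller than every power of $v$, uniformly in $z\in B$. Such events contribute $o(1)\|R_j\|_\infty$ to (16).

*Step 3: the backward path.* Condition on $J_0=i$. Outside a negligible event, $|z-x_i|^2\le\min_l|z-x_l|^2+\sqrt v$. Put $y_k=T_i^kz$. For $l\ne i$ and $k\ge1$, the affine function $|y-x_l|^2-|y-x_i|^2$ is at least $(1-c)|x_i-x_l|^2-\sqrt v$ at $y_k$. Thus all $y_k$ with $k\ge1$ lie in a fixed compact subset of $\operatorname{int}V_i\cap\operatorname{int}B$.

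Define $Y_0=z$ and $Y_{k+1}=T_iY_k+\rho\xi_{-k}$. By induction using (13) and (14), outside a negligible event we have, for all $k\le K$,
$$J_{-k}=i,\qquad|Y_k-y_k|\le v^{1/4},\qquad|Z_{-k}-Y_k|\le ke^{-b/v}.$$
Then $X_{-k}=y_{k+2}+O(v^{1/4})$ for $k<K$, and the product in (16) telescopes:
$$\prod_{k=0}^{K-1}\frac{L(Z_{-k})}{L_\eta(X_{-k})}=(1+o(1))\prod_{k=0}^{K-1}\frac{L(y_k)}{L(y_{k+2})}=(1+o(1))\frac{L(z)L(T_iz)}{L(x_i)^2}.$$

The noise $\xi_{1-K}$ is independent of $(Z_{1-K},Y_{K-1})$, and $Ke^{-b/v}=o(\rho)$. Hence the law of $T_iZ_{1-K}+\rho\xi_{1-K}$ is within $o(1)$ in total variation of the law of $Y_K$. The latter is $\mathcal N(y_K,(1-c^{2K})vI)$, which is within $o(1)$ of $\mathcal N(x_i,vI)$. By (13), the law of $TZ_{-K}=X_{1-K}$ is therefore within $o(1)$ of $\mathcal N(x_i,\tau^2I)$.

*Step 4: iteration.* Set
$$\varphi_i^{(j)}:=L(x_i)^{-2}\int R_j(T^{-1}x)\,\gamma_{\tau^2}(x-x_i)\,dx.$$
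Since $w_i\gamma_{\tau^2}(\cdot-x_i)\le p=T_\#p_\eta$, we have $\varphi_i^{(j)}\le1/(w_iL(x_i)^2)$. Steps 2 and 3 show that, uniformly in $j$,
$$\sup_{z\in B}\Big|R_{j+K}(z)-L(z)\sum_i\omega_i(z)L(T_iz)\varphi_i^{(j)}\Big|\le o(1)\,(1+\|R_j\|_\infty).$$
In particular, $\|R_{j+K}\|_\infty\le C+o(1)\|R_j\|_\infty$. As $\|R_0\|_\infty\le e^{C/v}$, it follows that $\|R_j\|_\infty=O(1)$ for $j=K\lceil1/v\rceil$. Take $R=R_{j+K}$ and $\varphi_i=\varphi_i^{(j)}$. ∎

*Proof of Theorem 4.2.* Pass to a subsequence along which every $\varphi_i$ converges. By (15) and Lemma B.1(c), both $\zeta$ and the stationary $x$-law $T_\#\zeta$ converge weakly to the probability measure $\sum_iw_iL(x_i)^2\varphi_i\delta_{x_i}$. It suffices to prove (6), because (6) and normalization determine the limit.

Removing an edge $\{i,j\}$ from the minimum spanning tree splits the labels into a set $U\ni i$ and its complement. The pair $(i,j)$ is the unique closest pair across this cut. Let $d=|x_i-x_j|$ and $z_*=(x_i+x_j)/2$. No other center lies within $d/2$ of $z_*$, since such a center would be closer than $d$ to both $x_i$ and $x_j$. Hence $z_*\in V_i\cap V_j$. Consider the events
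$$E=\{J_0\in U,\ J_1\notin U\},\qquad E'=\{J_0\notin U,\ J_1\in U\}.$$
By stationarity, $\mathbb P(E)=\mathbb P(E')=:q$.

*Step 1: transitions pass through $z_*$.* There are balls $\Omega\subset\operatorname{int}V_j$ arbitrarily close to $z_*$. Given $J_0=i$ and $Z_0\in\Omega$, Lemma B.1(c) shows that $J_1=j$ with probability $1-o(1)$. Since $Z_0\sim\mathcal N(x_i,vI)$ given $J_0=i$,
$$q\ge e^{-(d^2/8+o(1))/v}.\tag{17}$$

For every label $l$ and fixed $r>0$,
$$\mathbb P(J_0=l,\ |Z_0-x_l|\ge r)+\mathbb P(J_1=l,\ |Z_0-x_l|\ge r)\le e^{-(r^2-o(1))/(2v)}.\tag{18}$$
The first term is a Gaussian tail. For the second, Lemma B.1 gives $|X_1-x_l|\ge c(|Z_0-x_l|-\sqrt v)$, and $X_1\sim\mathcal N(x_l,c^2vI)$ given $J_1=l$.

Fix $\epsilon>0$. On $E$, unless $(J_0,J_1)=(i,j)$ and $|Z_0-z_*|\le\epsilon$, one of the distances $|Z_0-x_{J_0}|$ and $|Z_0-x_{J_1}|$ exceeds $d/2$ by a fixed amount. By (17) and (18), conditionally on $E$, we therefore have $J_0=i$ with probability $1-o(1)$, and $Z_0\to z_*$ in probability.

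Given $(J_0,Z_0)$, the variable $X_0$ is independent of $J_1$. So (13) and (14) also give, in probability conditionally on $E$,
$$Z_{-1}-T_iz_*\to0,\qquad X_0-T_i^2z_*\to0.$$

*Step 2: flux balance.* Let $\mathbb Q$ be the law of the stationary chain with data, with labels attached by the same rule. By Lemma B.2,
$$\mathbb Q(E)=\mathbb E\Big[1_E\,R(Z_{-1})\frac{L(Z_0)}{L_\eta(X_0)}\Big]+O\big(e^{-D^2/(2v)}\big).$$
The remainder is $o(q)$ by (17), and the integrand is bounded. The point $T_iz_*$ stays in a compact subset of $\operatorname{int}V_i\cap\operatorname{int}B$. By (15) and Step 1,
$$\frac{\mathbb Q(E)}q=\varphi_i\,L(T_iz_*)\,L(T_i^2z_*)\,\frac{L(z_*)}{L(T_i^2z_*)}+o(1)=\varphi_i\,L(T_iz_*)\,L(z_*)+o(1).$$
The same holds for $E'$ with $j$ in place of $i$. Stationarity gives $\mathbb Q(E)=\mathbb Q(E')$. Since $T_iz_*=x_i+\frac c2(x_j-x_i)$, this proves (6).

*Step 3: quadratic potentials.* Put $h=(x_j-x_i)/2$. The two points in (6) are $z_*\mp(1-c_*)h$. For quadratic $f$, the difference $f(z_*+uh)-f(z_*-uh)$ is linear in $u$. So (6) becomes
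$$\varphi_i\,L(x_i)^{1-c_*}=\varphi_j\,L(x_j)^{1-c_*}.$$
The tree is connected, so $\varphi_i\propto L(x_i)^{c_*-1}$. The weights are therefore proportional to $w_iL(x_i)^{1+c_*}$. ∎
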